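\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\T{\mathrm{T}}
\def\flow{\phi_{\mathrm{low}}}
\def\epsf{\epsilon_{f}}
\def\epsg{\epsilon_{\mathrm{g}}}
\def\sd{\sigma_{\mathrm{d}}}
\def\kd{\kappa_{\mathrm{d}}}
\def\sphi{\sigma_{\phi}}
\def\Ir{\mathcal{R}}
\def\It{\mathcal{N}}

\begin{document}

\title{A short complexity proof for line search with restarting
on noisy optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A line search method can use arbitrary directions and retain a worst-case
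guarantee, provided it reverts to a gradient step whenever a restart test is
triggered. Berahas, O'Neill and Royer proved such a guarantee for nonconvex
problems with noisy function values and gradients, by analyzing restarted and
non-restarted iterations separately. In this paper, we give a shorter proof of
their theorem, with the same assumptions and constants. We compare the gradient
error with the estimated slope along the search direction. One elementary
lemma, which involves none of the restart parameters, then covers every
iteration. The argument also replaces the sum of two terms in the original
bound by their maximum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Nonlinear conjugate gradient and quasi-Newton directions often work better than
the negative gradient, but their worst-case behavior on nonconvex problems is
harder to control. One remedy is to test each direction, and to replace it by
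the negative gradient if it is too long or promises too little descent.
Chan--Renous-Legoubin and Royer~\cite{CRLR22} introduced a test of this kind,
governed by an exponent $p$, and derived complexity bounds under exact
evaluations. The value $p=1$ gives the usual gradient-related
conditions~\cite{CST15}, which also underlie recent safeguarded conjugate
gradient methods~\cite{KBK26,MMMC26}.

When evaluations are noisy, the Armijo condition can be relaxed by twice the
noise level, as in Berahas, Byrd and Nocedal~\cite{BBN19}. Complexity bounds
for line searches with inexact gradients were obtained in~\cite{CS18,BCS21},
including for directions that satisfy fixed angle and length conditions; see
also the survey~\cite{BCS26}. Berahas, O'Neill and
Royer~\cite[Theorem~3.1]{BOR25} combined the relaxed condition with the restart
test and bounded the number of iterations for every $p\ge0$. Theirs is the only
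proof of that theorem known to us. It first bounds the norm of the gradient
estimate from above and from below. It then rewrites the line search
inequalities in terms of the true gradient norm to bound the step size and the
decrease at non-restarted iterations, with separate computations for unit and
backtracked steps. A third lemma transfers the result to restarted iterations,
and the two classes of iterations are counted separately.

In this work, we prove the theorem from a single lemma. The restart test bounds
from below the estimated slope along the search direction, and the noise
assumption keeps the gradient error below a fixed fraction of that slope. This
is all the line search needs, whatever the origin of the direction. Since the
bound on the slope increases with the norm of the gradient estimate, no upper
bound on that norm is required. The proof also needs no uniform bound on the
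step size and no partition of the iterations.

The tools are classical. Without noise, our lemma is the familiar decrease
estimate for Armijo's rule~\cite{Arm66}, in the form associated with
Zoutendijk's condition~\cite[Section~3.2]{NW06} and with the efficient step
sizes of Warth and Werner~\cite{WW77}. Bounding the slope by an increasing
function of the gradient norm goes back at least to Ortega and
Rheinboldt~\cite[Chapter~14]{OR70}, and angle-dependent tolerances on the
gradient error occur in the analysis of noisy BFGS by Xie, Byrd and
Nocedal~\cite{XBN20}. We handle function noise and sum the decreases as
in~\cite{BBN19,BOR25}. Our contribution is to reduce the whole theorem to this
one estimate with no loss in the constants.

Section~\ref{sec:pbalgo} recalls the method and records what the restart test
implies. Section~\ref{sec:wcc} contains the assumptions, the lemma and the
complexity bounds, and Section~\ref{sec:conc} concludes.

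\section{Problem and algorithm}
\label{sec:pbalgo}

We consider the problem
\begin{equation}
\label{eq:pb}
  \min_{x\in\R^n}\phi(x),
\end{equation}
where $\phi$ is smooth and possibly nonconvex. The method sees only estimates
$f$ of the values of $\phi$ and estimates $g$ of its gradient. With $\|\cdot\|$
the Euclidean norm, we count the iterations needed to produce a point $x$ with
\begin{equation}
\label{eq:epspoint}
  \|\nabla\phi(x)\|\le\epsilon .
\end{equation}

\subsection{Algorithmic framework}
\label{subsec:algo}

Algorithm~\ref{alg:algo} is the method of~\cite{BOR25}. Throughout, we write
$q:=\frac{1+p}{2}$.

\begin{algorithm}[ht]
\caption{Noisy line search with restarts~\cite{BOR25}}
\label{alg:algo}
\begin{algorithmic}[1]
  \item[] \textbf{Inputs:} $x_0\in\R^n$, $\eta\in(0,\tfrac12]$,
  $\rho\in(0,1)$, $\sd\in(0,1]$, $\kd\ge1$, $p\ge0$, $\epsf\ge0$.
  \STATE Obtain a gradient estimate $g_0$ at $x_0$ and let $d_0=-g_0$.
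  \FOR{$k=0,1,2,\dots$}
    \STATE Let $\alpha_k$ be the first value $\alpha$ in the list
    $1,\rho,\rho^2,\dots$ for which
    \begin{equation}
    \label{eq:lscond}
      f(x_k+\alpha d_k)<f(x_k)+\eta\alpha\,g_k^\T d_k+2\epsf .
    \end{equation}
    \STATE Let $x_{k+1}=x_k+\alpha_kd_k$. Obtain a gradient estimate $g_{k+1}$
    at $x_{k+1}$ and choose any direction $d_{k+1}$.
    \STATE Replace $d_{k+1}$ by $-g_{k+1}$ (restart) if
    \begin{equation}
    \label{eq:restart}
      g_{k+1}^\T d_{k+1}\ge-\sd\|g_{k+1}\|^{2q}
      \quad\mbox{or}\quad
      \|d_{k+1}\|\ge\kd\|g_{k+1}\|^{q}.
    \end{equation}
  \ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Search directions}
\label{subsec:dirs}

We describe a nonzero direction by the decrease that the linear model predicts
for a unit step, and by the corresponding slope:
\[
  m_k:=-g_k^\T d_k,\qquad \lambda_k:=\frac{m_k}{\|d_k\|}.
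\]
Let $g_k\neq0$. If $d_k=-g_k$, then $m_k=\|g_k\|^2$ and $\lambda_k=\|g_k\|$.
Any other direction has passed the restart test, so that
$m_k>\sd\|g_k\|^{2q}$ and $0<\|d_k\|<\kd\|g_k\|^q$, and division gives
$\lambda_k>\frac{\sd}{\kd}\|g_k\|^q$. Hence, at every iteration,
$\|g_k\|\ge t>0$ implies
\begin{equation}
\label{eq:dirs}
  m_k\ge\min\left\{t^2,\ \sd t^{2q}\right\}
  \qquad\mbox{and}\qquad
  \lambda_k\ge\Lambda(t):=\min\left\{t,\ \frac{\sd}{\kd}\,t^{q}\right\}.
\end{equation}
The iteration bound uses nothing else about the directions.

\section{Complexity analysis}
\label{sec:wcc}

Section~\ref{subsec:wcc:asslem} lists the assumptions of~\cite{BOR25} and
analyzes one line search. Section~\ref{subsec:wcc:main} deduces the complexity
bounds.

\subsection{Assumptions and decrease guarantees}
\label{subsec:wcc:asslem}

The first two assumptions concern the objective, and the last two concern the
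estimates.

\begin{assumption}
\label{as:smooth}
The gradient $\nabla\phi$ exists on $\R^n$ and is Lipschitz continuous with
constant $L>0$.
\end{assumption}

\begin{assumption}
\label{as:flow}
The function $\phi$ is bounded below on $\R^n$ by a number $\flow$.
\end{assumption}

\begin{assumption}
\label{as:accfun}
Every function estimate satisfies $|f(x)-\phi(x)|\le\epsf$.
\end{assumption}

\begin{assumption}
\label{as:accgrad}
For some $\sphi\in[0,1)$ and $\epsg\ge0$, every iterate satisfies
\begin{equation}
\label{eq:accgrad}
  \|g_k-\nabla\phi(x_k)\|\le
  \max\Big\{\epsg,\ \sphi\theta_{\It}
  \min\big\{\|\nabla\phi(x_k)\|,\|\nabla\phi(x_k)\|^{q}\big\}\Big\},
\end{equation}
where
\begin{equation}
\label{eq:theta}
  \theta_{\It}:=\frac{(1-\eta)\sd(1-\sphi)^{1+p}}{2\kd(1+\sphi)^{q}} .
\end{equation}
\end{assumption}

Under Assumption~\ref{as:smooth}, integrating $\nabla\phi$ along a segment
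gives the usual bound
\begin{equation}
\label{eq:taylor}
  \phi(x+v)-\phi(x)\le\nabla\phi(x)^\T v+\frac L2\|v\|^2
  \qquad\mbox{for all }x,v\in\R^n .
\end{equation}
The following lemma applies to any direction whose slope dominates the gradient
error.

\begin{lemma}
\label{le:decrease}
Under Assumptions~\ref{as:smooth} and~\ref{as:accfun}, suppose that $m_k>0$ and
$\|g_k-\nabla\phi(x_k)\|\le\frac{1-\eta}{2}\lambda_k$. Then every rejected trial
step at iteration $k$ has length at least $(1-\eta)\lambda_k/L$, the line
search terminates, and
\begin{equation}
\label{eq:decrease}
  \phi(x_k)-\phi(x_{k+1})>
  \eta\min\left\{m_k,\ \frac{\rho(1-\eta)}{L}\,\lambda_k^2\right\}-4\epsf .
\end{equation}
\end{lemma}

\begin{proof}
A trial step $\alpha d_k$ of length $s=\alpha\|d_k\|$ has
$\alpha g_k^\T d_k=-\lambda_ks$. If it violates~\eqref{eq:lscond}, then
\[
  -\eta\lambda_ks
  \;\le\;\phi(x_k+\alpha d_k)-\phi(x_k)
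  \;\le\;-\lambda_ks+\frac{1-\eta}{2}\lambda_ks+\frac L2s^2,
\]
by Assumption~\ref{as:accfun} on the left, and by~\eqref{eq:taylor} and the
bound on the gradient error on the right. Thus $s\ge(1-\eta)\lambda_k/L$. The
trial lengths are $\|d_k\|,\rho\|d_k\|,\rho^2\|d_k\|,\dots$, so the search
stops at a length $s_k\ge\min\{\|d_k\|,\rho(1-\eta)\lambda_k/L\}$.
By~\eqref{eq:lscond} and Assumption~\ref{as:accfun}, we have
$\phi(x_k)-\phi(x_{k+1})>\eta\lambda_ks_k-4\epsf$, which
gives~\eqref{eq:decrease}.
\end{proof}

\subsection{Main results}
\label{subsec:wcc:main}

We state the theorem with the exact constants of~\cite{BOR25}, where
$\theta_{\It},\theta_{\Ir},\hat\alpha_{\It},\hat\alpha_{\Ir}$ are written
$\theta_p,\theta_1,\hat\alpha_p,\hat\alpha_1$. In addition to~\eqref{eq:theta},
let $\theta_{\Ir}:=\frac{(1-\eta)(1-\sphi)^2}{2(1+\sphi)}$ and
\begin{align*}
  \hat\alpha_{\Ir}&:=\frac{1-\eta}{L}
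     \left(\frac{1-\sphi}{1+\sphi}\right)^{2}, &
  c_{\Ir}&:=\eta\left(\frac{1-\sphi}{\sphi\theta_{\Ir}}\right)^{2}
     \min\{1,\rho\hat\alpha_{\Ir}\},\\
  \hat\alpha_{\It}&:=\frac{(1-\eta)\sd}{L\kd^2}
     \left(\frac{1-\sphi}{1+\sphi}\right)^{1+p}, &
  c_{\It}&:=\eta\sd\left(\frac{1-\sphi}{\sphi\theta_{\It}}\right)^{1+p}
     \min\{1,\rho\hat\alpha_{\It}\}.
\end{align*}
As in~\cite{BOR25}, the statement divides by $\sphi$ and $\epsg$, so both are
taken to be positive. Remark~\ref{re:limit} covers the remaining cases.

\begin{theorem}[{cf.~\cite[Theorem~3.1]{BOR25}}]
\label{th:its}
Under Assumptions~\ref{as:smooth}--\ref{as:accgrad}, suppose that
\begin{equation}
\label{eq:delta}
  8\epsf\le\delta:=\min\left\{c_{\Ir}\epsg^2,\ c_{\It}\epsg^{1+p}\right\},
\end{equation}
and define
\begin{equation}
\label{eq:eps}
  \epsilon:=\max\left\{\frac{\epsg}{\sphi\theta_{\It}},\
  \left(\frac{\epsg}{\sphi\theta_{\It}}\right)^{1/q},\
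  \frac{\epsg}{\sphi\theta_{\Ir}}\right\}.
\end{equation}
Then Algorithm~\ref{alg:algo} produces a point satisfying~\eqref{eq:epspoint},
using a number of iterations (and of gradient estimates) no larger than
$2(\phi(x_0)-\flow)/\delta$. In particular, this number is at most
\begin{equation}
\label{eq:Keps}
  K_\epsilon:=\left\lceil
  \frac{2(\phi(x_0)-\flow)}{c_{\Ir}}\,\epsg^{-2}
  +\frac{2(\phi(x_0)-\flow)}{c_{\It}}\,\epsg^{-(1+p)}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Consider an iterate with $G:=\|\nabla\phi(x_k)\|>\epsilon$, and let
$t:=(1-\sphi)G$. By~\eqref{eq:eps}, the maximum in~\eqref{eq:accgrad} is attained
by its second entry. Using~\eqref{eq:theta} with $1+p\ge\max\{1,q\}$, and then
$\sd\le\kd$, we obtain
\begin{equation}
\label{eq:err}
  \|g_k-\nabla\phi(x_k)\|
  \;\le\;\sphi\,\frac{1-\eta}{2}\,\frac{\sd}{\kd}\min\{t,t^q\}
  \;\le\;\sphi\,\frac{1-\eta}{2}\,\Lambda(t).
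\end{equation}
Since $\Lambda(t)\le t\le G$, this error is at most $\sphi G$. Hence
$\|g_k\|\ge t$ and~\eqref{eq:dirs} holds. In particular $m_k>0$ and
$\Lambda(t)\le\lambda_k$, so Lemma~\ref{le:decrease} applies
by~\eqref{eq:err}. Inserting~\eqref{eq:dirs} into~\eqref{eq:decrease} and
grouping by powers of $t$ gives $\phi(x_k)-\phi(x_{k+1})>D(t)-4\epsf$, where
\begin{equation}
\label{eq:D}
  D(t):=\min\left\{
  \eta t^2\min\Big\{1,\frac{\rho(1-\eta)}{L}\Big\},\
  \eta\sd t^{1+p}\min\Big\{1,\frac{\rho(1-\eta)\sd}{L\kd^2}\Big\}\right\}.
\end{equation}
By~\eqref{eq:eps}, $t$ exceeds both $\frac{1-\sphi}{\sphi\theta_{\Ir}}\epsg$ and
$\frac{1-\sphi}{\sphi\theta_{\It}}\epsg$. Moreover,
$\hat\alpha_{\Ir}\le\frac{1-\eta}{L}$ and
$\hat\alpha_{\It}\le\frac{(1-\eta)\sd}{L\kd^2}$. The two entries
of~\eqref{eq:D} are therefore at least $c_{\Ir}\epsg^2$ and
$c_{\It}\epsg^{1+p}$, respectively, and~\eqref{eq:delta} yields
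\[
  \phi(x_k)-\phi(x_{k+1})>\delta-4\epsf\ge\delta/2 .
\]
If none of $x_0,\dots,x_{K-1}$ satisfies~\eqref{eq:epspoint}, with $K\ge1$, then
$x_K$ is well defined, and summing gives
$K\delta/2<\phi(x_0)-\phi(x_K)\le\phi(x_0)-\flow$. This proves the iteration
bound. Computing $x_K$ requires only the $K$ estimates $g_0,\dots,g_{K-1}$.
\end{proof}

The same lemma bounds the cost of the line searches. We write
$[a]_+:=\max\{a,0\}$.

\begin{corollary}
\label{co:evals}
In the setting of Theorem~\ref{th:its}, let
$\bar\alpha:=(1-\eta)\sd/(L\kd^2)$. Algorithm~\ref{alg:algo}
reaches~\eqref{eq:epspoint} after evaluating $f$ at $x_0$ and at no more than
$\left([\log_\rho\bar\alpha]_++2\right)K_\epsilon$ trial points.
\end{corollary}

\begin{proof}
As shown above, Lemma~\ref{le:decrease} applies until~\eqref{eq:epspoint} holds.
Both $-g_k$ and any direction that passes the restart test satisfy
$m_k/\|d_k\|^2\ge\sd/\kd^2$. A rejected value $\rho^j$ thus satisfies
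$\rho^j\ge(1-\eta)m_k/(L\|d_k\|^2)\ge\bar\alpha$. Each line search therefore
rejects at most $[\log_\rho\bar\alpha]_++1$ points and accepts one.
\end{proof}

\begin{remark}
\label{re:limit}
If $\epsg=0$ and $\sphi>0$, then Assumption~\ref{as:accgrad} also holds with any
positive $\epsg$, and the theorem can be applied with any such value that
satisfies~\eqref{eq:delta}. If $\sphi=0$, fix $t>0$ with
$\epsg\le\frac{1-\eta}{2}\Lambda(t)$ and $8\epsf\le D(t)$. Whenever
$\|\nabla\phi(x_k)\|>t+\epsg$, we have $\|g_k\|\ge t$, so~\eqref{eq:dirs} and
Lemma~\ref{le:decrease} give a decrease larger than $D(t)/2$. A point with
$\|\nabla\phi(x)\|\le t+\epsg$ is then reached within
$2(\phi(x_0)-\flow)/D(t)$ iterations. For $\epsf=\epsg=0$, this recovers the
order $\mathcal{O}(t^{-2}+t^{-(1+p)})$ of~\cite{CRLR22}.
\end{remark}

\begin{remark}
\label{re:compare}
Two details differ from~\cite{BOR25}. First, restarted iterations are treated
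there by setting $p=\sd=\kd=1$ in the non-restarted analysis. This also replaces
$\theta_{\It}$ by $\theta_{\Ir}$ in~\eqref{eq:accgrad}, which needs further
justification when $\theta_{\It}>\theta_{\Ir}$, as happens for $p<1$ and
$\sd=\kd=1$. Inequality~\eqref{eq:err} avoids the substitution. Second, the
backtracking counts stated in~\cite[Lemmas~3.2 and~3.3]{BOR25} do not depend on
$L$, whereas the count in Corollary~\ref{co:evals} does. This dependence is
necessary: for $\phi(x)=\frac L2x^2$ with exact evaluations, $\epsf=0$ and
$x_0\ne0$, the first line search accepts $\alpha$ only if $\alpha<2(1-\eta)/L$.
Neither point affects the validity of the iteration bound.
\end{remark}

\section{Conclusion}
\label{sec:conc}

The complexity theorem of Berahas, O'Neill and Royer follows from one decrease
estimate, valid whenever the gradient error is at most $(1-\eta)/2$ times the
estimated slope along the search direction. Restarting serves only to provide
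the two lower bounds in~\eqref{eq:dirs}. Since Lemma~\ref{le:decrease} does not
depend on the form of those bounds, it applies unchanged to other restart tests
that control the predicted decrease and the slope.

\end{document}
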